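# Worst-Case Clearance of a Log-Barrier Safety Filter: Polynomial in Free Space, Doubly Exponential among Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CaRT safety filter keeps $N$ Lagrangian agents apart with a sum of pairwise log barriers, whatever learned policy it is given. We ask how close to the singularity of the barrier a bounded disturbance can push the agents. This clearance sets the feedback gain of the filter. We taper the barrier smoothly at the sensing radius and start the agents well separated, with bounded speeds. With at most one obstacle and no noise, the clearance stays above $c/(N^2\sqrt{\log N})$ for all time, although the Lyapunov function of the filter certifies only an exponentially small value. The expected time average of its inverse square is $O(N^2)$, also under white noise, and this order is attained. With up to $N$ separated static obstacles and no noise, the clearance stays above $\exp(-C^N)$. This double exponential cannot be avoided. For double integrators in dimension at least two, and any disturbance bound above a threshold independent of $N$, we construct obstacles and a disturbance that reduce the clearance to $\exp(-2^{cN})$. The threshold is zero when the sensing range is short. In the construction, the agents act as a train of ratchets and toggles for at least an exponentially long time.

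## I. Introduction

A safety filter modifies the output of a learned motion planner so that collisions are excluded, however poor the planner is. The CaRT filter of Tsukamoto et al. [1], which builds on GLAS [2], does this in closed form for Lagrangian agents. Its log barrier is a sum over neighboring pairs, so each agent needs only local information.

The safety certificate, however, is global. It bounds the sum of all barrier terms, and so allows the energy of the whole swarm to collect in one pair. Even without disturbance, it keeps that pair only $\exp(-CN)$ away from the singularity. At distance $\delta$ from the singularity, the gain of the filter is of order $\delta^{-2}$, and a position error of size $\delta$ can leave the filter undefined. We determine how far this concentration can actually go.

#### Contributions

All results concern the tapered filter of Sec. II under Assumption 1.

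First, we show that with at most one obstacle, the clearance is polynomial in $1/N$ for every learned policy. This holds for all time under bounded disturbance, and with high probability on finite horizons under white noise (Theorem 1). The accompanying $O(N^2)$ bound on the average gain is sharp (Theorem 3).

Second, we find the worst case among at most $N$ obstacles under bounded deterministic disturbance:
$$\log\log(1/\delta)=\Theta(N).$$
The guarantee holds for every policy and for all time (Theorem 2). The matching example uses double integrators in dimension $n\ge2$ and a disturbance bound above a fixed threshold (Theorem 4). Replacing the logarithm by a reciprocal barrier removes one of the two exponentials (Corollary 1).

#### Related Work

Robustness of barrier-based control is usually expressed as stability of the safe set or as input-to-state safety [3], [4], recently also for large interconnections [5]. Minimum distances under singular potentials are usually read off from the total energy, as in [6]. For singular Cucker–Smale flocks, [7] bounds averages over pairs uniformly in $N$. Input-to-state stability of gradient flows [8] assumes that the gradient grows with the potential, which fails for agents jammed between obstacles. We know of no earlier result that determines how the worst gap of a disturbed log-barrier swarm depends on $N$.

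Several ingredients are borrowed. Lemma 2 is the method of sections from statics, and plays the role of the inverse triangle inequality of Maury and Venel for hard disks [9]. Inequality (7) is the barrier-parameter inequality of interior-point theory [10]. Lemma 4 is a quantitative Sard theorem in the sense of Yomdin [11], proved with the talweg method of D'Acunto and Kurdyka [12]. Repeated squaring by toggles underlies the Leonardo frameworks of rigidity theory; see [13], [14]. Those frameworks concern infinitesimal motions near a degenerate position. Our task is to reach such a position from an unstressed state with bounded forces, and this is what the ratchets are for.

#### Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|\cdot\|_F$ for the Frobenius norm. A vector without an agent index is stacked over all agents. Positive constants $c,C$ may change from line to line. They depend only on the dimension $n$, the filter parameters, and the bounds in Assumption 1.

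## II. Problem Formulation

Consider $M$ static point obstacles and $N\ge2$ agents in $\mathbb R^n$, with $\dot p^i=v^i$ and
$$\mathsf M^i dv^i+(\mathsf C^iv^i+\mathsf G^i+\mathsf D^i)\,dt=(u^i+d^i)\,dt+\Gamma^i d\mathscr W^i.\tag{1}$$
Here $\dot{\mathsf M}^i-2\mathsf C^i$ is skew-symmetric, and the Wiener processes $\mathscr W^i$ are independent.

### A. Log-Barrier Safety Filter

The barrier of [1] is singular at the distance $r_s+\Delta r_s$. We use Euclidean distance, take this value as the unit of length, and write the sensing radius as $1+\ell$. A pair $j=\{a,b\}$ of objects, at least one of them an agent, has the *gap* $g_j=\|p^a-p^b\|-1$. Define
$$f(g)=\frac{k_p\,\chi(g/\ell)}{g},\qquad \Psi(p)=\sum_j\int_{g_j}^\infty f(g)\,dg,\qquad F=-\nabla\Psi=\sum_jf(g_j)\nabla g_j.\tag{2}$$
The taper $\chi$ is smooth and nonincreasing. It equals $1$ on $[0,\frac12]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$. The sharp cutoff in [1] makes $F$ jump when a neighbor enters the sensing range, so some taper is needed for $\dot F$ below to exist.

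The block $F^i$ is the safe velocity $v_d^i$ of [1]. We call $f(g_j)$ the *force* in pair $j$, and $F^i$ the *net force* on agent $i$. Put
$$e^i=v^i-F^i,\qquad \bar u^i=\mathsf M^i\dot F^i+\mathsf C^iF^i+\mathsf G^i+\mathsf D^i+F^i-k_v\mathsf M^ie^i,$$
with gains $k_p,k_v>0$. The filter applies the input closest to the learned one that satisfies
$$(u^i-\bar u^i)^\top e^i\le0.\tag{3}$$
Our guarantees use only (3), so they hold for every learned policy. As in [1], we assume that solutions exist, here up to the first time a gap vanishes.

### B. Clearance and Its Lyapunov Certificate

The *clearance* is $\delta=\min\{\ell,\min_jg_j\}$. When it is small, the gain $\|\partial F/\partial p\|$ is of order $\delta^{-2}$.

**Assumption 1.** For all $i$, $\underline mI\preceq\mathsf M^i\preceq\overline mI$ with $\underline m>0$, $\|d^i\|\le\bar d$, and $\|\Gamma^i\|_F\le\bar\gamma$. The obstacles are at mutual distance at least $1$. Initially, $\delta\ge\delta_0>0$ and $\|v^i\|\le v_0$.

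While all gaps are positive, a volume count shows that each agent has at most $C$ objects in range. The next lemma is the Lyapunov computation of [1] with the disturbances retained.

**Lemma 1.** Let $V=\Psi+\frac12\sum_ie^{i\top}\mathsf M^ie^i$. Then
$$dV\le\left(-\|F\|^2-c_0\|e\|^2+C_0N\right)dt+\sum_ie^{i\top}\Gamma^id\mathscr W^i,\tag{4}$$
where $c_0>0$, and $C_0=0$ if $\bar d=\bar\gamma=0$. Moreover,
$$V(0)\le CN,\qquad \delta\ge\tfrac\ell2\exp(-V/k_p).\tag{5}$$

*Proof.* We have $\dot\Psi=-F^\top(F+e)$ and
$$\mathsf M^ide^i+\mathsf C^ie^idt=(u^i-\bar u^i+F^i-k_v\mathsf M^ie^i+d^i)\,dt+\Gamma^id\mathscr W^i.$$
Apply Itô's formula, skew-symmetry and (3). The terms $F^\top e$ cancel, and the Itô correction is at most $N\bar\gamma^2/(2\underline m)$. Young's inequality applied to $e^\top d$ gives (4) with $c_0=k_v\underline m/2$. Initially each agent contributes $O(1)$ to $V$. Finally, $V\ge\int_\delta^\infty f\ge k_p\log(\ell/(2\delta))$. ∎

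Without disturbance, the lemma gives $\delta\ge\exp(-CN)$. With a bounded disturbance, it gives only $\delta(t)\ge\exp(-CN(1+t))$.

## III. Clearance in Free Space

This section assumes $M\le1$. We show that large pair forces then cannot cancel, and that $\|F\|^2$ serves as a second Lyapunov function.

### A. Bounds on Pair Forces and Net Forces

**Lemma 2.** If $M\le1$ and all gaps are positive, then $f(g_j)\le\sqrt N\|F\|$ for every pair $j$. Hence
$$1/\delta\le C\left(1+\sqrt N\|F\|\right).\tag{6}$$

*Proof.* The perpendicular bisector of pair $j$ bounds two open half-spaces. One of them contains no obstacle; let $\nu$ be its inward unit normal. Sum $\nu^\top F^i$ over the agents in it. Pairs inside the half-space cancel. Each pair with exactly one member inside contributes a nonnegative amount, and pair $j$ contributes $f(g_j)$. Thus $f(g_j)\le\sum_i\|F^i\|\le\sqrt N\|F\|$. Since $f(g)=k_p/g$ for $g\le\ell/2$, (6) follows. ∎

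**Lemma 3.** If $M\le1$ and $\|e\|\le\bar e$ on $[0,T]$, then $1/\delta\le C(N^2+N^{3/2}\bar e)$ on $[0,T]$.

*Proof.* Write $\nabla^2\Psi=H_+-H_-$, where
$$H_+=\sum_j|f'(g_j)|\nabla g_j\nabla g_j^\top,\qquad H_-=\sum_jf(g_j)\nabla^2g_j.$$
Each agent has boundedly many neighbors, so $\|H_+\|\le C\delta^{-2}$ and $\|H_-\|\le C\delta^{-1}$. As $\chi$ is nonincreasing and at most $1$, we have $f^2\le k_p|f'|$. Cauchy–Schwarz over the $O(N)$ pairs in range gives
$$\|F\|^4=\Big(\sum_jf(g_j)\nabla g_j^\top F\Big)^2\le CN\,F^\top H_+F.\tag{7}$$
The path $p$ is $C^1$ even under noise, and $\dot F=-(H_+-H_-)(F+e)$. When $\|F\|\ge1$, (6) and (7) yield
$$\begin{aligned}\frac12\frac{d}{dt}\|F\|^2&\le-\tfrac12F^\top H_+F+\tfrac12e^\top H_+e+\|H_-\|\,\|F\|(\|F\|+\bar e)\\&\le\|F\|^2\Big(-\frac{c\|F\|^2}{N}+CN\bar e^2+C\sqrt N(\|F\|+\bar e)\Big).\end{aligned}$$
This is negative once $\|F\|\ge C(N^{3/2}+N\bar e)$. Since $\|F(0)\|\le C\sqrt N$, that level is never exceeded. Now apply (6). ∎

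### B. Polynomial Clearance

**Theorem 1.** Suppose that Assumption 1 holds and $M\le1$. For every learned policy:

(a) If $\bar d=\bar\gamma=0$, then $\delta(t)\ge cN^{-2}$ for all $t$.

(b) If $\bar\gamma=0$, then $\delta(t)\ge cN^{-2}(\log N)^{-1/2}$ for all $t$.

(c) For $T>0$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
$$\min_{t\le T}\delta(t)\ge cN^{-3/2}\Big(N\log N+\log\frac{1+T}{\varepsilon}\Big)^{-1/2}.$$

(d) For $T\ge1$, $\ \frac1T\,\mathbb E\int_0^T\delta^{-2}dt\le CN^2$.

*Proof.* Since $\|e\|^2\le CV$, Lemma 3 reduces (a)–(c) to bounds on $V$. In case (a), $V\le V(0)\le CN$.

In general, (6) and $1+\sqrt N\|F\|\le N(1+\|F\|/\sqrt N)$ give
$$\Psi\le CN\log(\ell/\delta)\le CN\log N+C\sqrt N\|F\|\le CN\log N+\|F\|^2.$$
The drift in (4) is therefore at most $c_1(L-V)-\frac{c_0}2\|e\|^2$, for some $c_1>0$ and $L=CN\log N\ge V(0)$. Without noise this gives $V\le L$, proving (b).

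The martingale in (4) has quadratic variation rate at most $\bar\gamma^2\|e\|^2$. For $\theta=c_0/(1+\bar\gamma^2)$, the drift of $\exp(\theta V)$ is thus at most
$$c_1\theta(L-V)\exp(\theta V)\le c_1\exp(\theta L).$$
Stopping when $V$ first reaches a level $V_*>L$, we get
$$\mathbb P\Big[\sup_{t\le T}V\ge V_*\Big]\le(1+c_1T)\exp(\theta(L-V_*)).$$
This proves (c). By (5), it also shows that almost surely no gap vanishes.

Finally, stopping in (4) and using monotone convergence gives $\mathbb E\int_0^T\|F\|^2dt\le V(0)+C_0NT$. Together with (6), this proves (d). ∎

## IV. Clearance among Obstacles

Lemma 2 fails with two obstacles. An agent midway between them has zero net force, however small its gaps are. We show instead that the energy levels at which the net force can be small do not fill a long interval. The disturbance cannot cross the levels that remain.

### A. Energy Levels with Small Net Force

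We use Milnor's theorem [15]: the common real zero set of polynomials of degree at most $k$ in $m$ variables has at most $k(2k-1)^{m-1}$ connected components.

**Lemma 4.** Fix the obstacles. The values of $\Psi$ on configurations with positive gaps and $\|F\|^2\le C_0N$ can be covered by $C^N\binom{N+M}{N}$ intervals of unit length.

*Proof.* *Step 1: counting patterns.* Call an agent *anchored* if a chain of pairs with gaps below $\ell$ joins it to an obstacle. The other agents form an isolated swarm without obstacles. By Lemma 2, their share of $\Psi$ lies in $[0,CN^2]$.

Tile $\mathbb R^n$ by half-open cubes of diameter $\frac12$, so that each cube holds at most one object. Call two cubes adjacent if their distance is below $1+\ell$. Each cube has at most $\Delta\le C$ adjacent cubes. The *pattern* of a configuration is the set of cubes that hold anchored agents.

These cubes can be arranged in a forest with one tree rooted at each obstacle. A tree with a given root and $k$ further vertices is traced by a walk of $2k$ steps. There are $\binom{N+M}{N}$ ways to choose $M$ tree sizes with sum at most $N$. So there are at most $\Delta^{2N}\binom{N+M}{N}$ patterns. The empty pattern needs no further argument, and we fix a nonempty one.

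*Step 2: removing the taper.* Label the anchored agents by their cubes, and let $z$ collect their displacements from the cube centers. Let $\mathcal E$ be the set of pairs in adjacent cubes that consist of an anchored agent and either another anchored agent or an obstacle. Then $|\mathcal E|\le\Delta N$. Define
$$\Phi(z)=-k_p\sum_{j\in\mathcal E}\log g_j(z)\quad\text{on}\quad\Omega=\{z:\|z\|^2<4N,\ g_j(z)>0\ \ \forall j\in\mathcal E\}.$$
For $0<g\le\ell+1$, both $\int_g^\infty f+k_p\log g$ and $f(g)-k_p/g$ are bounded. Hence each configuration under consideration satisfies $|\Psi-\Phi|\le CN^2$ and, for a suitable $C_1$, has $z$ in
$$S=\{z\in\Omega:\|z\|^2\le N,\ \|\nabla\Phi\|^2\le C_1N\}.$$
It suffices to show that $\Phi(S)$ has at most $C^N$ components and measure at most $C^N$.

*Step 3: components.* Introduce variables $g_j,w_j,r_j$ for $j=\{a,b\}\in\mathcal E$, and one more variable $w_0$, subject to
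$$(1+g_j)^2=\|p^a-p^b\|^2,\quad g_jw_j^2=1,\quad(1+g_j)r_j=1,\quad(4N-\|z\|^2)w_0^2=1.\tag{8}$$
This algebraic set projects onto $\Omega$. On it, the entries of $\nabla\Phi$ and $\nabla^2\Phi$ are polynomials of bounded degree. With two squared slack variables, $S$ becomes the projection of an algebraic set of bounded degree in $O(N)$ variables. By Milnor's theorem, $S$ and $\Phi(S)$ have at most $C^N$ components.

*Step 4: measure.* Let $U=\|\nabla\Phi\|^2+(4N-\|z\|^2)^{-1}$. By Sard's theorem, the map $(z,\mu)\mapsto\nabla U-\mu\nabla\Phi$ on $\Omega\times\mathbb R$ has a regular value $\lambda$ with $\|\lambda\|\le1$. Its preimage $\mathcal T$ is a smooth one-dimensional manifold.

For each scalar coordinate $z_k$ and almost every $a$, the slice $\mathcal T\cap\{z_k=a\}$ is discrete. By (8), it is also the projection of an algebraic set of bounded degree in $O(N)$ variables. It therefore has at most $C^N$ points. The area formula gives
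$$\int_{\mathcal T}\|dz\|\le\sum_k\int_{\mathcal T}|dz_k|\le nN\cdot4\sqrt N\cdot C^N.\tag{9}$$

Let $\tau\in\Phi(S)$ be a regular value of $\Phi$. The gaps are bounded above on $\Omega$, so they are bounded away from zero on $\{\Phi=\tau\}$. Also, $U\to\infty$ as $\|z\|^2\to4N$. Hence $U-\lambda^\top z$ attains its minimum on this level set, at some $z^*$. The Lagrange condition gives $(z^*,\mu)\in\mathcal T$ for some $\mu$. Comparison with a point of $S$ on the same level gives
$$\|\nabla\Phi(z^*)\|^2\le C_1N+1+3\sqrt N.$$
Thus almost every value in $\Phi(S)$ is taken on the part of $\mathcal T$ where $\|\nabla\Phi\|\le C\sqrt N$. The measure of $\Phi(S)$ is at most $C\sqrt N$ times (9), which is at most $C^N$ after enlarging $C$. ∎

### B. Guarantee for All Time

**Theorem 2.** Suppose that Assumption 1 holds with $\bar\gamma=0$. For every learned policy and all $t\ge0$,
$$\delta(t)\ge\exp\Big(-C^N\tbinom{N+M}{N}\Big).$$
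In particular, $\delta(t)\ge\exp(-C^N)$ if $M\le N$.

*Proof.* By (4), at almost every time with $\dot V>0$ we have $\|F\|^2\le C_0N$ and $\|e\|^2\le C_0N/c_0$. At such a time, $V$ is within $CN$ of the set in Lemma 4. So $V$ lies in a fixed finite union of closed intervals, of total length $\mathcal L\le C^N\binom{N+M}{N}$.

Some open subinterval of $(V(0),V(0)+\mathcal L+1)$ misses this union. While $V$ is in that subinterval, $\dot V\le0$ almost everywhere, so $V$ cannot cross it. Hence $V\le V(0)+\mathcal L+1$ for all time, and (5) applies. For $M\le N$, use $\binom{N+M}{N}\le4^N$. ∎

The second exponential comes only from inverting the logarithm.

**Corollary 1.** Replace $f$ in (2) by $k_p\chi(g/\ell)/g^2$, the force of a reciprocal barrier. Under the hypotheses of Theorem 2, $1/\delta(t)\le C^N\binom{N+M}{N}$ for all $t$.

*Proof.* Inequality (4), the bound on $V(0)$, and the force bound in Lemma 2 are unchanged. The unanchored agents still contribute at most $CN^2$ to $\Psi$. The rest of the proof of Lemma 4 applies with $\Phi=k_p\sum_{j\in\mathcal E}1/g_j$. So $V$ obeys the same bound, and now $V\ge k_p(1/\delta-2/\ell)$. ∎

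## V. Worst-Case Examples

Both examples use double integrators without noise and the policy $\bar u^i$, which the filter leaves unchanged. The closed loop is
$$\dot p=F+e,\qquad\dot e=F-k_ve+d.\tag{10}$$

### A. A Queue in Free Space

**Theorem 3.** Let $M=0$ and $\bar d>0$. There are an initial state at rest with $\delta(0)=\ell$ and constant disturbances with $\|d^i\|\le\bar d$ for which (10) satisfies
$$\liminf_{T\to\infty}\frac1T\int_0^T\delta^{-1}dt\ge cN.$$

*Proof.* Place the agents on a line with gaps $\ell$. Push the left $\lfloor N/2\rfloor$ agents to the right and the others to the left, each with magnitude $\bar d$. The agents stay on the line and keep their order. Boundedly many pairs act between the two groups, so the total force between them is at most $C/\delta$.

Let $Y$ be the mean of $k_vp^i+e^i$ over the right group minus its mean over the left group. By (10), $\frac{d}{dt}(k_vp+e)=(1+k_v)F+d$, so
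$$\dot Y\le\frac{C}{N\delta}-2\bar d.$$
The order is preserved and $e$ is bounded, by the proof of Theorem 1(b). Hence $Y$ is bounded below, and integration gives the claim. ∎

By Jensen's inequality, Theorem 1(d) is sharp.

### B. Ratchets and Toggles among Obstacles

**Theorem 4.** There is an absolute constant $\ell_*>0$ with the following property. Let $n\ge2$ and $\ell_0=\min\{\ell,\ell_*\}$. There is a threshold $d_0\ge0$, depending only on $n$ and the filter parameters and equal to zero if $\ell\le\ell_*$, such that for every $\bar d>d_0$ and all large $N$ one can find

- at most $N$ obstacles at mutual distance at least $1$,
- an initial state at rest with $\delta(0)\ge\ell_0$, and
- smooth disturbances with $\|d^i(t)\|\le\bar d$,

for which (10) satisfies $\delta(t)\le\exp(-2^{cN})$ for all large $t$.

The proof occupies the rest of this section and takes place in a plane. We fix a sufficiently small absolute constant $\eta>0$ and set
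$$R=\lceil8/\eta\rceil,\qquad\ell_*=\eta/40,\qquad\xi=7\sqrt\eta.$$
In the geometric estimates, the constants in $O(\cdot)$ are absolute and independent of $\eta$.

#### 1) Reduction to Slow Motion

Let $\tilde f(g)=k_p\chi(g/\ell_0)/g$, and let $\tilde F$ be the corresponding net force. Since $|f-\tilde f|\le2k_p/\ell_0$, we have $\|F^i-\tilde F^i\|\le b$ for a constant $b$, with $b=0$ if $\ell=\ell_0$. Put $d_0=(1+k_v)b$, and choose $\beta>0$ with $(1+k_v)(b+\beta)<\bar d$.

It suffices to find a continuous path of configurations with positive gaps along which $\|\tilde F^i\|<\beta$ for all $i$, starting with $\delta\ge\ell_0$ and ending with $\delta\le\exp(-2^{cN})$. Indeed, the conditions along the path are open. We may therefore take it to be smooth and constant near its ends. Traverse it in time $T$ and then stay at its end. This motion solves (10) for
$$d=\ddot p-\dot F+k_v\dot p-(1+k_v)F.$$
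The first three terms tend to zero uniformly as $T\to\infty$, so $\|d^i\|\le\bar d$ for large $T$.

From now on, all forces are computed with $\tilde f$. Its inverse $\hat g:[0,\infty)\to(0,\ell_0]$ is continuous, and
$$\hat g(0)=\ell_0,\qquad P\,\hat g(P)\le k_p.\tag{11}$$

#### 2) The Mechanism

Certain agents and all obstacles are called *nodes*. We give node positions and the distances between nodes in units of $R$. Gaps keep their original unit.

A *strut with $m$ links* consists of $m-1$ agents equally spaced between two nodes. If its length is $\frac mR(1+\hat g(P))$, it pushes the nodes apart with force $P$, and its own agents have zero net force. It is *slack* if its length is at least $\frac mR(1+\ell_0)$.

One *stage* has agent nodes with reference positions
$$A=(0,0),\qquad B^\pm=(4,\pm3),\qquad D=(8,0),\qquad Z=(12,0),$$
and obstacles $O^\pm=(0,\pm6)$ and $G^\pm=(11,\pm3)$. Its struts are as follows.

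| Struts | Number of links | Role |
|---|---|---|
| $O^\pm B^\pm$, $DB^\pm$, $AB^\pm$ | $5R$ | toggles |
| $DZ$ | $4R-q$, with $q$ adjustable | rod |
| $G^\pm Z$ | $m$, adjustable | props |

In the reference position, $O^\pm$, $B^\pm$ and $D$ are collinear. Near it, a small push at $A$ therefore balances a large load at $D$. The nodes always stay symmetric about the horizontal axis.

Stages are added to the left with period $12$, the node $Z$ of each new stage being the node $A$ of the previous one. The very first node $Z$ is joined by a strut of $R$ links to an obstacle at $(13,0)$. This is the *target strut*, whose gaps we will close.

Every node will stay within $\xi$ of its reference position. We will have $0\le q\le\xi R$, and $m$ will vary by $O(\xi R)$. The spare agents of an adjustable strut wait on a perpendicular ray from its midpoint, at distances $2/R,4/R,\dots$, and so stay within $O(\xi)$ of it.

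In the reference position, struts with a common node meet at angles above $70^\circ$, and other struts are disjoint. For small $\eta$, the angles stay above $65^\circ$. Since $2\sin32.5^\circ>1.07$, only consecutive members of a strut can have a gap below $\ell_0$. No other pair exerts a force.

With its end nodes fixed, a strut can change its number of links whenever it is slack for both numbers. To add a link, slide its agents linearly to the sites of the finer subdivision, leaving a central site empty. Then move the row of spares opposite that site and advance it by $2/R$. All gaps involved stay at least $\ell_0$. Removing a link reverses these moves.

#### 3) Transmitting a Load through One Stage

Fix a large integer $K$. A *load path* for $Z$ is a continuous path, $s\in[0,1]$, of configurations of $Z$ and the previously built part of the mechanism, such that:

(a) $Z$ is displaced to the left of its reference position by $x(s)\in(0,\xi]$;

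(b) the net force on $Z$ points left and has magnitude $P(s)\ge0$, and every other agent has net force of norm below $\beta$;

(c) all struts are slack at $s=0$, and the target strut has gaps $\exp(-2^K)$ at $s=1$.

The path has *bounds* $(\bar P,W)$ if $P\le\bar P$ and $xP\le W$ throughout.

**Lemma 5.** There is an absolute constant $C_2\ge1$ such that the following holds. If $Z$ has a load path with bounds $(\bar P,W)$, where $W\ge k_p$, then $A$ has a load path with bounds
$$\bar P'=\min\Big\{\bar P/2,\ \sqrt{C_2W\bar P}\Big\},\qquad W'=C_2W.\tag{12}$$

*Proof.* We are free to traverse the given path back and forth.

*Step 1: the ratchet.* If the rod has $4R-q$ links and carries the force $Q$, then $D=(8-y,0)$ with
$$y=x-q/R+(4-q/R)\,\hat g(Q).\tag{13}$$
If $x\in I_q=[q/R,\ q/R+5\eta]$ and $0\le Q\le P$, then (11) gives
$$0<y\le6\eta,\qquad Q\le\bar P,\qquad yQ\le W+4k_p\le5W.\tag{14}$$

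Each prop has length $\Lambda(x)=\sqrt{(1-x)^2+9}$, and $\Lambda'\le-\frac14$ on $[0,\xi]$. Normally the props are *retracted* to $\lfloor R\Lambda(\xi)/(1+\ell_*)\rfloor$ links, which keeps them slack. We then take $Q=P$, which balances $Z$. To keep $x\in I_q$ we must change $q$ along the way, and this requires unloading the rod.

Let $s_0=0$, and let $s_{r+1}$ be the first parameter after $s_r$ with $|x(s_{r+1})-x(s_r)|=\eta$. By uniform continuity there are finitely many such parameters. Put
$$q_r=\lfloor R\max\{x(s_r)-2\eta,0\}\rfloor.$$
The interval $I_{q_r}$ contains every nonnegative number within $2\eta$ of $x(s_r)$. So $x\in I_{q_r}\cap I_{q_{r+1}}$ on $[s_r,s_{r+1}]$, and the last setting remains valid up to $s=1$.

We change $q_r$ to $q_{r+1}$ within $[s_r,s_{r+1}]$. Let $s^-$ and $s^+$ be the ends of this interval with the smaller and larger value of $x$, and let $m=\lceil R\Lambda(x(s^+))\rceil$. Then
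$$\frac mR(1+\ell_0)\le\Lambda(x(s^+))+\frac\eta8+\frac\eta{10}\le\Lambda(x(s^-)).$$
So props with $m$ links are slack at $s^-$, while at $s^+$ their gaps would be nonpositive. Proceed as follows.

1. Move to $s^-$ and extend the props to $m$ links.
2. Move toward $s^+$, with $Q=P-\Pi$, where $\Pi$ is the rightward force of the two props on $Z$. Initially $\Pi=0$, and $\Pi\to\infty$ as their gaps close. Stop at the first parameter with $\Pi=P$.
3. Now $Q=0$. Move $D$ between the two positions given by (13) for $q_r$ and $q_{r+1}$. During this move, let the rod have the smaller number of links. Change the number when $D$ is at the position farther from $Z$, where the rod is slack for both.
4. Return to $s^-$ with $Q=P-\Pi$, retract the props, and move to $s_{r+1}$.

Concatenating these moves gives a continuous path, with a new parameter $\sigma\in[0,1]$, that runs from $s=0$ to $s=1$. Along it $Z$ is balanced and (14) holds. At $\sigma=0$ we have $Q=0$.

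*Step 2: geometry of the toggles.* By symmetry, consider only $O=O^+$ and $B=B^+$. Let $g_1,g_2,g_3\in(0,\ell_0]$ be the gaps in $OB$, $DB$ and $AB$. Place $B$ on the same side of the line $OD$ as $A$, at distance $h$ from that line. Then $h$ is determined by
$$\sum_{k=1}^2\sqrt{25(1+g_k)^2-h^2}=\|O-D\|=10-\tfrac45y+O(y^2).$$
Therefore
$$h^2=(4y+25g_1+25g_2)(1+O(\eta)),\qquad B=(4,3)-\tfrac h5(3,4)+O(h^2).\tag{15}$$
Write $B=(B_1,B_2)$. The length of $AB$ puts $A$ at $(-x',0)$, where
$$x'=\sqrt{25(1+g_3)^2-B_2^2}-B_1=\tfrac65h+\tfrac{25}4g_3+O(h^2+g_3^2).$$
For small $\eta$, we have $h\le5.1\sqrt\eta$ and
$$0<x'\le\min\{\xi,\ 2h+7g_3\}.\tag{16}$$

*Step 3: balance of the toggles.* Let $\nu_1,\nu_2,\nu_3$ be the unit vectors from $O,D,A$ to $B$. Up to $O(\sqrt\eta)$, they are $\frac15(4,-3)$, $\frac15(-4,3)$ and $\frac15(4,3)$. Forces $f_1,f_2,f_3$ in the three struts balance $D$ and $B$ exactly when
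$$2f_2\,|(1,0)\cdot\nu_2|=Q,\qquad f_1\nu_1+f_2\nu_2+f_3\nu_3=0.$$
The components of the $\nu_k$ normal to $OD$ are $\frac{h}{5(1+g_1)}$, $\frac{h}{5(1+g_2)}$ and $-\frac{24}{25}+O(\sqrt\eta)$. Resolving along and normal to $OD$ gives the unique solution
$$(f_1,f_2,f_3)=(\hat\kappa_1Q,\ \hat\kappa_2Q,\ \hat\kappa_3hQ),\qquad\hat\kappa=\Big(\frac58,\frac58,\frac{25}{96}\Big)+O(\sqrt\eta).$$
The vector $\hat\kappa$ is a continuous function of $(y,g_1,g_2,g_3)$ and lies in $X=[\frac15,1]^3$.

These forces must agree with the gaps. Given $(\sigma,\kappa)\in[0,1]\times X$, set $g_1=\hat g(\kappa_1Q)$ and $g_2=\hat g(\kappa_2Q)$. These determine $h$, and we then set $g_3=\hat g(\kappa_3hQ)$. This defines a configuration, and a continuous map $\hat\kappa:[0,1]\times X\to X$.

Browder's theorem [16] states that for any such map, with $X$ compact and convex, the set $\{\hat\kappa(\sigma,\kappa)=\kappa\}$ has a connected subset meeting both $\sigma=0$ and $\sigma=1$. For any $\epsilon>0$, this subset lies in one component of the relatively open set $\{\|\hat\kappa-\kappa\|<\epsilon\}$. That component is path connected, so it contains a path from $\sigma=0$ to $\sigma=1$.

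Along this path the net forces on $B^\pm$ and $D$ are $O(\epsilon\bar P)$, which is below $\beta$ for small $\epsilon$. At its start $Q=0$, so all struts are slack. By symmetry and (16), it is a load path for $A$.

*Step 4: the bounds.* The strut $AB$ carries the force $f_3=\kappa_3hQ$, so the load on $A$ satisfies
$$P'\le2f_3\le2hQ\le\bar P/2.$$
By (11), $g_1Q$ and $g_2Q$ are at most $5k_p$. Hence (14) and (15) give $h^2Q=O(W)$. It follows that
$$P'^2\le4h^2Q^2=O(W\bar P),\qquad x'P'\le4h^2Q+14g_3f_3=O(W).$$
This proves (12). ∎

#### 4) Proof of Theorem 4

The gaps of the target strut equal the displacement $x$ of the first node $Z$. Let $x$ decrease from $\ell_0$ to $\exp(-2^K)$. This is a load path with $\bar P_0=k_p\exp(2^K)$ and $W_0=k_p$.

Apply Lemma 5 repeatedly. Then $W_k=k_pC_2^k$, and $a_k=\log(\bar P_k/k_p)$ satisfies
$$a_{k+1}\le\tfrac12a_k+\tfrac{k+1}2\log C_2,\qquad a_{k+1}\le a_k-\log2.$$
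Since $a_0=2^K$, the first inequality gives $a_K\le1+K\log C_2$. By the second, at most $CK$ further stages bring the load below $\beta$. Every agent then has net force below $\beta$ along the whole path.

Each stage uses four obstacles and a bounded number of agents. For large $N$ we can thus take $K\ge cN$ with $M\le N$, and leave any unused agents far apart. The path starts with $\delta\ge\ell_0$ and ends with $\delta\le\exp(-2^K)$, as required in Sec. V-B.1. ∎

**Remark 1.** The example is a tuned worst case, and it is necessarily slow. By Lemma 1, reaching its final clearance takes time exponential in $N$. We make no claim about typical disturbances or obstacle fields.

**Remark 2.** The robust filter of [1] tracks an undisturbed trajectory and evaluates the barrier only along that trajectory. There, Lemma 1 gives $\delta\ge\exp(-CN)$ for any number of obstacles. Theorem 4 shows that the same barrier, exposed directly to a bounded disturbance, can lose a further exponential. This gives a quantitative reason for the hierarchy proposed in [1].

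## VI. Conclusion

For the tapered CaRT filter under bounded disturbance, the worst-case clearance is polynomial in $1/N$ with at most one obstacle. With up to $N$ obstacles it is doubly exponentially small, under the conditions of Theorem 4. The difference arises because obstacles allow large pair forces to cancel, so that a weak disturbance can store energy in the barrier over many cycles.

Two questions remain open. In free space, we determine the worst average gain up to constants, but place the smallest instantaneous clearance only between $c/(N^2\sqrt{\log N})$ and $C/N$. Among obstacles, we do not know whether a bound valid for all time can be independent of $M$.
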